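\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\eps}{\varepsilon}

\title{The cost of stabilizing a chain of $N$ hyperbolic PDEs with random couplings and $k$ inputs in arbitrary position}
\author{Claude}
\date{Autonomous unpublished manuscript}

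\begin{document}
\maketitle

\begin{abstract}
This paper compares the costs of all the ways of placing $k$ boundary inputs on a chain of $N$ hyperbolic $2\times2$ systems. The velocities and transmission coefficients are uniformly nondegenerate, the boundary couplings are uniformly dissipative, and the in-domain couplings have independent, uniformly distributed amplitudes. To each configuration we attach an integer $D$, computed from the positions of the inputs alone. We construct a sampled-data feedback of spatial range $O(D)$ whose overshoot and quadratic cost are at most $e^{CD}$. If the in-domain couplings are centered, strong enough, and have at least four amplitudes each, no control does better than $e^{cD}$. Both bounds hold outside an event of probability $O(e^{-cD})$, with constants independent of $N$, of $k$ and of the positions. In this strongly disordered regime, the best configuration costs $\exp(\Theta(N/k))$ when $N/k$ is large. One input at every junction costs $\exp(\Theta(\sqrt{\log N}))$, whereas two inputs at every hundredth junction keep the cost bounded.
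\end{abstract}

\section{Introduction}

Canals, pipelines and roads are commonly described by hyperbolic Partial Differential Equations (PDEs) that interact through their boundaries~\cite{BC}. Such structures may have many more segments than actuators, and one has to decide where the actuators should go.

When a chain is actuated at one end, backstepping provides a stabilizing feedback~\cite{CVKB,Auriol}. An input at a junction is harder to use, because it may miss an unstable mode. This case was treated for two subsystems in~\cite{Redaud} and for three in~\cite{BAB1}. Braun, Auriol and Brivadis~\cite{BAB2} then examined every way of placing two inputs at the junctions of a chain of three subsystems. Two inputs at the same junction always suffice. Their design for the other configurations needs a spectral condition, which can fail. They asked for an extension to $N$ subsystems with $k<N$ inputs in arbitrary position, and for a comparison of the effort and performance of the configurations. They have since shown that the Fattorini--Hautus condition suffices for general networks with a stable principal part~\cite{BAB3,BAB4}. That condition was verified for generic actuator positions in a pedestrian model in~\cite{BB}. These results tell whether a given network can be stabilized. They do not rank the configurations that work.

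The quantitative results known to us relate the cost to the number of inputs or to the distance from them. In finite-dimensional networks, the control energy can be exponential in the number of states per input~\cite{PZB} or in the length of an unactuated path~\cite{Chen,Klickstein}. The exponential rate of a remote stabilization cost on a quasi-periodic lattice is computed in~\cite{ABH}. For chains of scalar transport equations, the input positions that stabilize uniformly in the length are characterized in~\cite{OSW}.

In this paper, we answer both questions of~\cite{BAB2} for chains with random in-domain couplings, and we find that distance alone does not determine the cost. For a set $I$ of consecutive nodes, let $n(I)$ be the number of inputs in $I$, with $n(I)=\infty$ if some node of $I$ is fully actuated. The \emph{index} of the configuration is
\begin{equation}\label{eq:index}
D=\min\{d\geq1:\ Z(d)<1\},\qquad Z(d)=\sum_{|I|=d}e^{-d\,n(I)} .
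\end{equation}
Let $\cJ$ be the optimal linear-quadratic cost at a fixed small decay rate. For nondegenerate dissipative junctions, we prove that every configuration satisfies
\begin{equation}\label{eq:law}
e^{cD}\leq \cJ\leq e^{CD}\qquad\text{with probability at least }1-Ce^{-cD}.
\end{equation}
The constants do not depend on the length of the chain or on the inputs. The upper bound (Theorem~\ref{thm:upper}) holds after an arbitrarily small random perturbation of given couplings, with a constant depending on its size. It is achieved by a distributed feedback. The lower bound (Theorem~\ref{thm:lower}) requires strong disorder (Assumption~\ref{as:strong}), and holds even if the input energy is not charged. The dichotomy of~\cite{BAB2} thus has a quantitative counterpart: on a long chain, $N-1$ inputs, one per junction, do worse than $N/50$ inputs placed in evenly spaced pairs.

Several ideas come from elsewhere. The use of a fully actuated junction to cut the chain is taken from~\cite{BAB2}, and the use of a corona problem from~\cite{BAB3}. The probabilistic arguments are modeled on the Wegner estimate and the Lifshitz tails of random operators~\cite{AW}, and on the subharmonic approach to the Thouless formula~\cite{CS}. Bounding performance by Jensen's formula is classical~\cite{FL}.

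Section~\ref{sec:problem} states the problem and the assumptions. Section~\ref{sec:upper} constructs the feedback, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:compare} compares the configurations. Four lemmas are proved in the appendices.

\section{Problem Formulation}\label{sec:problem}

Let $H=L^2(0,1)^{2N}$. For $i\in\{1,\dots,N\}$, the state $w_i=(u_i,v_i)$ of subsystem $i$ obeys
\begin{equation}\label{eq:sys}
\begin{aligned}
&\partial_tu_i+\lambda_i\partial_xu_i=\sigma_i^+(x)v_i,\qquad \partial_tv_i-\mu_i\partial_xv_i=\sigma_i^-(x)u_i,\\
&u_i(t,0)=q_{ii}v_i(t,0)+q_{i,i-1}u_{i-1}(t,1)+U^+_{i-1}(t),\\
&v_i(t,1)=\rho_{ii}u_i(t,1)+\rho_{i,i+1}v_{i+1}(t,0)+U^-_i(t),
\end{aligned}
\end{equation}
with real coefficients and $q_{10}=\rho_{N,N+1}=0$. For $w_0\in H$ and locally square integrable inputs, there is a unique solution $w\in C([0,\infty),H)$; see~\cite[Appendix~A]{BC}. For $N=3$, the inputs $\bar U_1,\bar U_4,\bar U_2,\bar U_3$ of~\cite{BAB2} are $U_1^-,U_1^+,U_2^-,U_2^+$.

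\subsection{Configurations and their cost}

Subsystem $i$ lies between the nodes $i-1$ and $i$. Each junction $j\in\{1,\dots,N-1\}$ offers two inputs $U_j^\pm$, and the ends $0$ and $N$ offer one each. A \emph{configuration} is a choice of $k\geq1$ active inputs, gathered in a vector $U$. The other inputs are zero. A node is \emph{full} if all its inputs are active. A junction with exactly one active input is \emph{single}.

A \emph{window} is a set of consecutive nodes, and the sum in~\eqref{eq:index} runs over all windows of $d$ nodes. Since $Z(N+1)<1$, we have $D\leq N+1$. A window with no input contributes $1$ to the sum, so every window of $D$ nodes contains an input.

For a decay rate $\omega>0$, set
\[
\cJ=\sup_{\|w_0\|=1}\inf_U\int_0^\infty e^{2\omega t}\big(\|w(t)\|^2+|U(t)|^2\big)dt,\qquad
\cJ_0=\sup_{\|w_0\|=1}\inf_U\int_0^\infty\|w(t)\|^2dt,
\]
where $U$ ranges over $L^2((0,\infty),\R^k)$ and may depend on all the coefficients. Clearly $\cJ_0\leq\cJ$. Any controller with square integrable inputs that achieves $\|w(t)\|\leq Ke^{-\omega t}\|w_0\|$ has $K^2\geq2\omega\cJ_0$. Lower bounds on $\cJ_0$ therefore apply to the overshoot as well.

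A \emph{feedback of level $\Lambda$} is a linear sampled-data law
\[
U(n\tau+t)=\mathcal K(t)\,w(n\tau),\qquad 0\leq t<\tau,\quad n=0,1,2,\dots,
\]
with period $\tau\leq\Lambda$, in which the inputs at node $j$ use only the states $w_i$ with $|i-j|\leq\Lambda$, and for which
\begin{equation}\label{eq:level}
\sup_{t\geq0}e^{2\omega t}\|w(t)\|^2+\int_0^\infty e^{2\omega t}\big(\|w\|^2+|U|^2\big)dt\leq e^{\Lambda}\|w_0\|^2\qquad\text{for all }w_0\in H.
\end{equation}
Its existence implies $\log\cJ\leq\Lambda$.

\subsection{Structural Assumptions}

\begin{assum}\label{as:bc}
There are $\kappa,\theta\in(0,1)$ such that $\lambda_i,\mu_i\in[\kappa,1/\kappa]$ for all $i$, $|q_{11}|,|\rho_{NN}|\leq\theta$, and, at every junction $j$,
\[
|q_{j+1,j}|,\ |\rho_{j,j+1}|\geq\kappa,\qquad
\left\|\begin{pmatrix}q_{j+1,j}&q_{j+1,j+1}\\ \rho_{jj}&\rho_{j,j+1}\end{pmatrix}\right\|\leq\theta .
\]
\end{assum}

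Matrix norms are Euclidean operator norms. The bound by $\theta$ makes the chain without in-domain couplings stable, as is assumed in~\cite{BAB2}, and does so uniformly in $N$. Throughout the paper we fix $0<\omega<\omega_1<\kappa\log(1/\theta)$.

\begin{assum}\label{as:random}
An integer $m\geq1$, numbers $R>0$ and $\bar R\geq0$, and a function $\psi:(0,1)\to(0,\infty)$ of bounded variation are given. The in-domain couplings are
\[
\sigma_i^\pm(x)=\bar\sigma_i^\pm(x)+\xi^\pm_{i,l}\,\psi(mx-l+1),\qquad \frac{l-1}m<x<\frac lm,\quad 1\leq l\leq m.
\]
The $\bar\sigma_i^\pm$ are deterministic, with supremum norm and total variation at most $\bar R$. The amplitudes $\xi^\pm_{i,l}$ are independent and uniform on $[-R,R]$.
\end{assum}

For $m=1$ and $\psi=1$, one adds a random constant to each coupling. The choice $\psi(y)=\sin^2\pi y$ preserves the continuity of the couplings. The next assumption is used only for lower bounds.

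\begin{assum}[Strong disorder]\label{as:strong}
We have $\bar\sigma_i^\pm=0$, $m\geq4$ and $R\geq R_0$, where $R_0=R_0(\kappa,m,\psi)$ is fixed in Appendix~\ref{app:random}.
\end{assum}

Some condition on the size of the couplings is unavoidable: if they are small, the open loop is stable uniformly in $N$.

Assumptions~\ref{as:bc} and~\ref{as:random} are in force from now on. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\kappa,\theta,\omega,\omega_1,m,\psi,R,\bar R$ and on any compact set of frequencies under discussion. They never depend on $N$ or on the configuration. Unless stated otherwise, the configuration is fixed independently of the amplitudes.

Let $\mathsf a=(u_i(0),v_i(1))_i$ and $\mathsf o=(u_i(1),v_i(0))_i$ collect the incoming and outgoing boundary values. The boundary conditions read $\mathsf a=\mathcal S\mathsf o+U$, with $\|\mathcal S\|\leq\theta$ and $U$ padded with zeros. Hence $|\mathsf a|^2-|\mathsf o|^2\leq C|U|^2$. Differentiating $\sum_i\int_0^1(u_i^2/\lambda_i+v_i^2/\mu_i)dx$ gives a constant $\omega_0>0$ such that
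\begin{equation}\label{eq:energy}
\|w(t)\|\leq Ce^{\omega_0t}\big(\|w_0\|+\|U\|_{L^2(0,t)}\big).
\end{equation}

\section{A distributed feedback for every configuration}\label{sec:upper}

\subsection{Reformulation with transfer matrices}

We complexify all spaces. Given $s\in\C$, $f=(f_i^u,f_i^v)_i\in H$ and $U\in\C^k$, the \emph{stationary problem} $(P_s)$ consists of the equations
\begin{equation}\label{eq:ode}
W_i'=\begin{pmatrix}-s/\lambda_i&\sigma_i^+/\lambda_i\\-\sigma_i^-/\mu_i&s/\mu_i\end{pmatrix}W_i+F_i,\qquad F_i=\begin{pmatrix}f_i^u/\lambda_i\\-f_i^v/\mu_i\end{pmatrix},
\end{equation}
and the boundary conditions of~\eqref{eq:sys}. The Laplace transform $\hat w(s)$ of a trajectory solves $(P_s)$ with data $(w_0,\hat U(s))$, in any half-plane where both transforms converge absolutely.

Let $T_i(s)$ be the matrix that sends $W_i(0)$ to $W_i(1)$ when $F_i=0$. It is entire in $s$, with determinant $e^{s(1/\mu_i-1/\lambda_i)}$. At a junction, set
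\[
J_j=\frac1{\rho_{j,j+1}}\begin{pmatrix}q_{j+1,j}\rho_{j,j+1}-q_{j+1,j+1}\rho_{jj}&q_{j+1,j+1}\\-\rho_{jj}&1\end{pmatrix},\qquad \det J_j=\frac{q_{j+1,j}}{\rho_{j,j+1}}.
\]
The boundary conditions there prescribe the \emph{jump}
\[
[W]_j:=W_{j+1}(0)-J_jW_j(1)=U_j^+\binom10-\frac{U_j^-}{\rho_{j,j+1}}\binom{q_{j+1,j+1}}1 .
\]
At the ends we define $[W]_j$ by the first equality, with $J_0=J_N=\mathrm{Id}$ and $W_0(1)=W_{N+1}(0)=0$.

Then $W$ satisfies the boundary conditions for some $U\in\C^k$ if and only if $[W]_j\in V_j$ at every node, for the following subspaces $V_j\subset\C^2$. At a full node $V_j=\C^2$, at a single junction $V_j$ is a line, and at an unactuated junction $V_j=\{0\}$. At unactuated ends, $V_0=\C(q_{11},1)^\top$ and $V_N=\C(1,\rho_{NN})^\top$. The inputs are linear in the jumps, with $|U_j^\pm|\leq C|[W]_j|$.

We call $j$ an \emph{anchor} if $V_j\neq\{0\}$, that is, if $j$ is actuated or is an end. At each anchor we fix a real unit vector $\bb_j\in V_j$. Put
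\[
M_i=J_iT_i,\qquad \Phi_{j,a}=M_jM_{j-1}\cdots M_{a+1}\quad(j\geq a),\qquad \Phi_{a,j}=\Phi_{j,a}^{-1}.
\]
On compact sets of frequencies, $\|\Phi_{j,a}(s)\|\leq e^{C|j-a|}$. The normalized matrices
\[
\tM_i(s)=|\det J_i|^{-1/2}e^{-s(1/\mu_i-1/\lambda_i)/2}M_i(s)
\]
have constant determinant $\pm1$. With $\Gamma=4(e^{1/\kappa}/\kappa)^{1/2}$, we have $M_i(1)=\gamma_i\tM_i(1)$ for a deterministic $\gamma_i\in[4/\Gamma,\Gamma/4]$.

\begin{lem}\label{lem:high}
There are constants $s_1\geq\Omega\geq\omega_0+1$ such that the following holds for all values of the amplitudes.
\begin{enumerate}
\item[(a)] If $\Re s\geq-\omega_1$ and $|s|\geq\Omega$, then $(P_s)$ has a unique solution $W=\cR(s)f+\cB(s)U$. The operators $\cR$ and $\cB$ are holomorphic there, with norms at most $C$.
\item[(b)] $\|\tM_{a+b}(s_1)\cdots\tM_{a+1}(s_1)\|\geq2^b$ whenever $0\leq a<a+b<N$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:random}
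\begin{enumerate}
\item[(a)] For each compact set of frequencies there are $C,\alpha>0$ such that, for all $s$ in this set, all $i$, all $\eps>0$ and all nonzero complex rows $\ell$ and columns $y$,
\[
\PP\big(|\ell\,T_i(s)\,y|\leq\eps|\ell||y|\big)\leq C\eps^\alpha .
\]
\item[(b)] Under Assumption~\ref{as:strong}, for every real matrix $G$ with $\det G=\det\tM_i$ and $\|G\|\leq\Gamma$,
\[
\PP\big(\|\tM_i(1)-G\|\leq\eps\big)\geq c\,\eps^{2m},\qquad 0<\eps\leq1.
\]
\end{enumerate}
\end{lem}

The proofs are in Appendices~\ref{app:high} and~\ref{app:random}. Lemma~\ref{lem:random}(a) immediately extends to $M_i$ and $\tM_i$.

\subsection{A local spectral condition}

Let $j$ be a single junction, and let $a<j<a'$ be the neighboring anchors. Define the entire functions
\[
\Delta_j^-(s)=\det\big(\Phi_{j,a}(s)\bb_a,\ \bb_j\big),\qquad \Delta_j^+(s)=\det\big(\Phi_{a',j}(s)\bb_j,\ \bb_{a'}\big).
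\]
The first depends only on the subsystems between $a$ and $j$, and the second only on those between $j$ and $a'$. Where they do not both vanish, the neighboring anchors can replace the missing input at $j$.

Let $\DD\subset\C$ be the open disc defined in~\eqref{eq:disc} below. It depends only on the constants of the problem. A node is \emph{$\eps$-regular} if it is full, or if it is single and
\[
|\Delta_j^-(s)|+|\Delta_j^+(s)|\geq\eps\qquad\text{for all }s\in\DD .
\]

\begin{lem}\label{lem:feedback}
Let $1\leq L\leq N+1$ and $0<\eps\leq1$, and fix any values of the amplitudes. If every window of $L$ nodes contains an $\eps$-regular node, there is a feedback of level $C(L+\log(1/\eps))$.
\end{lem}

\begin{lem}\label{lem:zeros}
Let $j$ be a single junction whose neighboring anchors are at distance at most $L$, and let $\eta\geq L$. Then $j$ is $e^{-C\eta}$-regular with probability at least $1-e^{-2\eta}$.
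\end{lem}

These lemmas are proved in Appendices~\ref{app:feedback} and~\ref{app:zeros}. Only one node per window has to be regular, and this is what produces the index.

\begin{thm}\label{thm:upper}
Under Assumptions~\ref{as:bc} and~\ref{as:random}, for every $N$, every configuration and every $\eta\geq0$, there is a feedback of level $C(D+\eta)$ with probability at least $1-e^{-\eta}$. On this event, $\log\cJ\leq C(D+\eta)$.
\end{thm}

\begin{proof}
Every window of $D$ nodes contains an input, so consecutive anchors are at distance at most $D$. Let $\eps=e^{-C(D+\eta)}$, with the constant of Lemma~\ref{lem:zeros}. Each single junction fails to be $\eps$-regular with probability at most $e^{-2(D+\eta)}$.

Let $I$ be a window of $D$ nodes without a full node. It contains $n=n(I)\geq1$ single junctions $j_1<\dots<j_n$. The regularity of $j_1,j_3,j_5,\dots$ depends on disjoint sets of subsystems. By independence, the probability that $I$ has no $\eps$-regular node is at most
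\[
e^{-2(D+\eta)\lceil n/2\rceil}\leq e^{-\eta}e^{-Dn(I)} .
\]
The sum of these bounds over $I$ is $e^{-\eta}Z(D)<e^{-\eta}$. Outside this event, Lemma~\ref{lem:feedback} applies with $L=D$.
\end{proof}

\section{Two obstructions that no control can avoid}\label{sec:lower}

Assumption~\ref{as:strong} holds throughout this section. The subsystems of a window are those between its first and last nodes. Its other nodes are its \emph{inner} nodes. Within the proofs of the two lemmas, we number the nodes of the window from $0$.

\subsection{Windows without inputs}

\begin{lem}\label{lem:gap}
To each window with $n$ subsystems corresponds an event of probability at least $1-Ce^{-cn}$ on which $\log\cJ_0\geq cn$ for every configuration that has no input at its inner nodes.
\end{lem}

\begin{proof}
We may assume that $n$ is large. Let $e_2=(0,1)^\top$ and
\[
\Psi(s)=e_2^\top T_nM_{n-1}\cdots M_1e_2 .
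\]
The map $\chi=(s-1)/(s+1)$ sends the right half-plane onto the unit disc. Fix $\chi(s_1)<r_2<r_3<1$. Let $\mathsf z$ be the number of zeros of $\Psi$ in $\{|\chi|\leq r_2\}$, counted with multiplicity.

\medskip\noindent\emph{Step 1: unstable zeros are costly.}
We show that
\begin{equation}\label{eq:bode}
\mathsf z\leq C\log(2+\cJ_0).
\end{equation}
Assume $\cJ_0<\infty$. View the window as a chain with zero reflections and an input at each end. Lemma~\ref{lem:high}(a) gives two real solutions $w_0^1,w_0^2$ of its stationary problem at $s_1$, with $f=0$, whose incoming values $(u_1(0),v_n(1))$ are $(1,0)$ and $(0,1)$. Their norms are at most $C$.

Extend them by zero and take them as initial states of the whole chain. Choose inputs for which the trajectories satisfy $\int_0^\infty\|w^l\|^2dt\leq C(1+\cJ_0)$. For $\Re s>0$, set
\[
(u^l,v^l)=W^l(s)=w_0^l+(s_1-s)\hat w^l(s),\qquad l=1,2.
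\]
In the window, $w_0^l$ solves~\eqref{eq:ode} at $s$ with source $f=(s-s_1)w_0^l$. Hence $W^l(s)$ solves it with $f=0$, and it has no jump at the inner nodes. The boundary values of $W^l(s)$ are therefore holomorphic, and bounded by $C\|W^l(s)\|\leq C(1+\cJ_0)^{1/2}$ on $\{|\chi|\leq r_3\}$. Expressing $v_n^l(1)$ in terms of $W_1^l(0)$ gives
\[
u_1^1(0)v_n^2(1)-u_1^2(0)v_n^1(1)=\Psi(s)\det\big(W_1^1(0),W_1^2(0)\big).
\]
The left side equals $1$ at $s_1$, is bounded by $C(1+\cJ_0)$ on $\{|\chi|\leq r_3\}$, and has at least $\mathsf z$ zeros in $\{|\chi|\leq r_2\}$. Jensen's formula gives~\eqref{eq:bode}.

\medskip\noindent\emph{Step 2: neutral blocks.}
Write $\langle\cdot\rangle_r$ for the mean over the circle $|\chi|=r$. Let $B$ be a product of $b$ consecutive matrices $\tM_i$ with $i<n$. The function $\log\|B\|$ is subharmonic, and it is nonnegative because $|\det B|=1$. Lemma~\ref{lem:high}(b) and the Poisson inequality give $\langle\log\|B\|\rangle_{r_2}\geq2c_1b$, for a constant $c_1\in(0,1)$.

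Call subsystem $i$ \emph{neutral} if $\|\tM_i(1)\|\leq1+c_1/2$. This has probability at least $c$, by Lemma~\ref{lem:random}(b) with $G=\operatorname{diag}(1,\pm1)$. The derivatives of the $\tM_i$ are uniformly bounded near $s=1$. So there is a constant $r_1\in(0,r_2)$ such that neutral subsystems satisfy $\|\tM_i\|\leq1+c_1$ on $\{|\chi|\leq r_1\}$. If all the factors of $B$ are neutral, then
\begin{equation}\label{eq:block}
\langle\log\|B\|\rangle_{r_2}-\langle\log\|B\|\rangle_{r_1}\geq c_1b .
\end{equation}

\medskip\noindent\emph{Step 3: the contributions of the blocks add up.}
Let $b$ be a constant to be chosen. Split the first $n-1$ subsystems into groups of $b+2$ consecutive ones and a remainder. Select the groups whose $b$ middle subsystems are neutral, and let $\nu$ be their number. By Hoeffding's inequality, $\nu\geq cn$ with probability at least $1-Ce^{-cn}$, where these constants depend on $b$.

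The first and last subsystems of the selected groups, and subsystem $n$, will be called \emph{separators}. Condition on the selection and on all the subsystems that are not separators. The separators remain independent, with their original laws. Up to an entire factor without zeros, $\Psi$ equals
\[
\widetilde\Psi=G_{2\nu+1}S_{2\nu+1}G_{2\nu}\cdots S_2G_1S_1G_0e_2 .
\]
Here the $S_l$ are the matrices $\tM_i$ of the separators, $G_{2\nu+1}$ is a constant unit row, and the other $G_l$ are the intermediate products, possibly empty. The products $G_1,G_3,\dots,G_{2\nu-1}$ satisfy~\eqref{eq:block}.

Set $y_0=G_0e_2$, $y_l=G_lS_ly_{l-1}$ and $\pi_l=|y_l|/(\|G_l\||y_{l-1}|)$. Then
\begin{equation}\label{eq:split}
\log|\widetilde\Psi|=\log|y_0|+\sum_{l=1}^{2\nu}\log\|G_l\|+\Theta,\qquad \Theta=\sum_{l=1}^{2\nu+1}\log\pi_l .
\end{equation}
On $\{|\chi|\leq r_2\}$ we have $\pi_l\leq\|S_l\|\leq C$. For fixed $s$, there is a unit row $\ell$ such that $|G_ly|\geq\|G_l\||\ell y|$ for all $y$. Lemma~\ref{lem:random}(a) thus bounds the conditional expectation of $\pi_l^{-\alpha/2}$, given the earlier separators, by $C$. By convexity,
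\[
\EE\,e^{-\frac\alpha2\langle\Theta\rangle_{r_2}}\leq\big\langle\EE\,e^{-\frac\alpha2\Theta}\big\rangle_{r_2}\leq C^{2\nu+1}.
\]
Markov's inequality now shows that, with conditional probability at least $1-e^{-\nu}$,
\[
\langle\Theta\rangle_{r_2}-\langle\Theta\rangle_{r_1}\geq-C_1(2\nu+1),
\]
where $C_1$ does not depend on $b$. The other terms of~\eqref{eq:split} are subharmonic, so their means do not decrease with the radius. Jensen's formula and~\eqref{eq:block} give
\[
\mathsf z\log(r_2/r_1)\geq\langle\log|\widetilde\Psi|\rangle_{r_2}-\langle\log|\widetilde\Psi|\rangle_{r_1}\geq c_1b\nu-C_1(2\nu+1).
\]
Choose $b\geq(3C_1+1)/c_1$. Then $\mathsf z\geq cn$ with probability at least $1-Ce^{-cn}$. This event does not involve the configuration, and~\eqref{eq:bode} concludes the proof.
\end{proof}

\subsection{Windows whose inputs almost miss a mode}

The example of~\cite{BAB2} has a mode that both inputs miss. We now produce a localized approximate mode that many inputs almost miss. Only one subsystem per input has to be finely tuned.

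\begin{lem}\label{lem:hump}
Consider a window with $2h$ subsystems, no full inner node and at most $n$ single inner nodes. There is an event of probability at least $e^{-Ch(n+1)}$, depending only on these subsystems, on which $1+\cJ_0\geq c\,4^h$.
\end{lem}

\begin{proof}
Fix a real unit row $z_0$ and set $z_j=z_{j-1}M_j(1)^{-1}$. The event is that, for $1\leq j\leq2h$,
\begin{equation}\label{eq:hump}
\begin{gathered}
|z_j|\geq2|z_{j-1}|\ \text{ if }j\leq h,\qquad |z_j|\leq\tfrac12|z_{j-1}|\ \text{ if }j>h,\\
|z_j\bb_j|\leq2^{-h}|z_j|\ \text{ if $j$ is a single inner node.}
\end{gathered}
\end{equation}

Condition on the subsystems before $j$. Let $\ell_j$ be a real unit row, chosen with $\ell_j\bb_j=0$ if $j$ is a single inner node. Let $\beta=4$ if $j\leq h$, and $\beta=1/4$ otherwise. There is a real matrix $G$, with singular values $(\beta\gamma_j)^{\pm1}$ and with $\det G=\det\tM_j$, such that
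\[
z_{j-1}(\gamma_jG)^{-1}=\beta|z_{j-1}|\,\ell_j .
\]
In particular $\|G\|\leq\Gamma$. If $\|\tM_j(1)-G\|\leq\eps$, then $z_j$ lies within $C\eps|z_{j-1}|$ of this row. The conditions at step $j$ therefore hold with $\eps=c\,2^{-h}$ at a single inner node, and with $\eps=c$ elsewhere. By Lemma~\ref{lem:random}(b), the probability of~\eqref{eq:hump} is at least $c^{2h}2^{-2mhn}$.

Suppose that~\eqref{eq:hump} holds, so that $|z_j|\leq2^{-|j-h|}|z_h|$. Let $E(x)$ be the fundamental matrix of~\eqref{eq:ode} in subsystem $h+1$ at $s=1$, with $E(0)=\mathrm{Id}$. Take the initial state $w_0=f$ supported in this subsystem for which $F_{h+1}(x)=E(x)z_h^\top/|z_h|$. Its norm is at most $C$.

Consider any trajectory from $w_0$ with square integrable state and input, and let $W=\hat w(1)$. By variation of constants, $z_jJ_jW_j(1)-z_{j-1}W_j(0)$ equals $|z_h|$ for $j=h+1$, and vanishes for the other $j$. Summing over $j$ gives
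\[
|z_h|=z_{2h}J_{2h}W_{2h}(1)-z_0W_1(0)-\sum_{j=1}^{2h-1}z_j[W]_j .
\]
By~\eqref{eq:ode}, each boundary value of $W$ is at most $C(1+\|W\|)$. Each jump in the sum is zero or a multiple of $\bb_j$. Hence
\[
|z_h|\leq C\,2^{-h}|z_h|\,(1+\|W\|).
\]
Since $\|W\|^2\leq\frac12\int_0^\infty\|w\|^2dt$, the lemma follows.
\end{proof}

\subsection{The lower bound}

\begin{thm}\label{thm:lower}
Under Assumptions~\ref{as:bc}, \ref{as:random} and~\ref{as:strong}, for every $N$ and every configuration, $\log\cJ_0\geq cD$ with probability at least $1-Ce^{-cD}$.
\end{thm}

\begin{proof}
By enlarging $C$, we may assume that $d=D-1$ is large. The definition of $D$ gives $Z(d)\geq1$. If some window of $d$ nodes has no input, Lemma~\ref{lem:gap} applies.

Otherwise $n(I)\geq1$ for all such windows. For each $I$ without a full node, apply Lemma~\ref{lem:hump} to its first $2h$ subsystems, where $h=\lfloor\delta d\rfloor$. If the constant $\delta$ is small enough, the resulting event $A_I$ satisfies
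\[
\PP(A_I)\geq e^{-d\,n(I)/2}\geq e^{d/2}e^{-d\,n(I)},
\]
and $\log\cJ_0\geq cd$ on $A_I$. These probabilities add up to at least $e^{d/2}Z(d)\geq e^{d/2}$.

Sort the windows according to their first node modulo $d$. In one of the $d$ classes, the probabilities add up to at least $e^{d/2}/d$. The windows of a class are disjoint, so their events are independent. The probability that none occurs is at most $\exp(-e^{d/2}/d)$.
\end{proof}

Together with Theorem~\ref{thm:upper} for $\eta=D$, this proves~\eqref{eq:law}.

\section{Comparison of the configurations}\label{sec:compare}

\begin{cor}\label{cor:compare}
Suppose that Assumptions~\ref{as:bc}, \ref{as:random} and~\ref{as:strong} hold. Let $1\leq k<N$ and $g=N/k$.
\begin{enumerate}
\item[(a)] There is a configuration with at most $k$ inputs, all at full nodes, that has a feedback of level $Cg$ for all values of the amplitudes. With probability at least $1-Ce^{-cg}$, all the configurations with at most $k$ inputs simultaneously satisfy $\log\cJ_0\geq cg$.
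\item[(b)] A configuration with $k$ inputs and no full node has $D\geq c\,(g+\sqrt{g\log N})$. If its consecutive anchors are at distance at most $2g$, then also $D\leq C(g+\sqrt{g\log N})$.
\item[(c)] Fix one input at every junction and none at the ends. With probability tending to $1$ as $N\to\infty$,
\[
c\sqrt{\log N}\leq\log\cJ_0\leq\log\cJ\leq C\sqrt{\log N}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
(a) Use $U_0^+$ if $k=1$, and $\lfloor k/2\rfloor$ evenly spaced full junctions otherwise. Then apply Lemma~\ref{lem:feedback} with $\eps=1$ and $L\leq Cg$.

For the converse we may assume that $g$ is large. Take $2k$ disjoint windows of $\lfloor g/2\rfloor$ nodes. By Markov's inequality, with probability at least $1-Ce^{-cg}$ the event of Lemma~\ref{lem:gap} occurs for more than $k$ of them. Any choice of $k$ inputs misses one of these windows.

(b) Some window of at least $(N+1-k)/(k+1)$ nodes has no input, so $D\geq(N+2)/(k+1)\geq g/2$. There are $N+2-d$ windows of $d$ nodes, and $\sum_In(I)\leq kd$. By convexity,
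\[
Z(d)\geq(N+2-d)\exp\Big(-\frac{kd^2}{N+2-d}\Big).
\]
Thus either $D>N/2+1$ or $D^2\geq\frac g2\log(N/2+1)$. In both cases $D\geq c\sqrt{g\log N}$.

Under the spacing condition, $n(I)\geq d/(2g)-3\geq d/(4g)$ as soon as $d\geq12g$. Then $Z(d)\leq(N+1)e^{-d^2/(4g)}$, which gives the upper bound.

(c) Apply (b) with $k=N-1$, and then the two theorems.
\end{proof}

By (a), evenly spaced pairs are optimal up to a constant factor in the exponent, even against positions chosen with knowledge of the couplings. By (b), isolated inputs placed without that knowledge can match them in this sense exactly when $k=O(N/\log N)$.

\section{Conclusion}

For chains with nondegenerate dissipative junctions and strongly disordered couplings, the logarithm of the stabilization cost is, with high probability, of the order of the index~\eqref{eq:index}. Two mechanisms contribute. A window without inputs contains a number of unstable modes proportional to its length, and a long chain contains rare windows whose inputs almost miss a mode. Fully actuating a junction removes the second mechanism from every window around it.

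The constants in the two bounds do not match. The lower bound concerns the state energy, hence the overshoot and the quadratic cost, but not the input energy alone. We have not determined the cost for weak disorder around an unstable chain, where only the upper bound is proved. Output feedback and networks with branching are also left open.

\appendix

\section{Proof of Lemma~\ref{lem:high}}\label{app:high}

\begin{proof}
(a) We first work in one subsystem and drop its index. In $C([0,1],\C^2)$, equation~\eqref{eq:ode} with incoming values $\mathsf a$ reads $W=\mathcal E\mathsf a+\cN W+\mathcal Gf$, where
\begin{gather*}
\mathcal E\mathsf a(x)=\big(e^{-sx/\lambda}\mathsf a_1,\ e^{-s(1-x)/\mu}\mathsf a_2\big),\qquad \cN(u,v)=\mathcal G(\sigma^+v,\sigma^-u),\\
\mathcal Gf(x)=\Big(\frac1\lambda\int_0^xe^{-s(x-y)/\lambda}f^u(y)dy,\ \frac1\mu\int_x^1e^{-s(y-x)/\mu}f^v(y)dy\Big).
\end{gather*}
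These operators are uniformly bounded for $\Re s\geq-\omega_1$. In $\cN\mathcal E$ and in the kernel of $\cN^2$, the function $\sigma^\pm(y)$ is integrated against a bounded exponential whose rate in $y$ is $\pm s(1/\lambda+1/\mu)$. Since $\sigma^\pm$ has bounded variation, an integration by parts gives $\|\cN\mathcal E\|+\|\cN^2\|\leq C/|s|$. For large $|s|$, the unique solution is therefore
\[
W=\mathcal E\mathsf a+(\mathrm{Id}-\cN^2)^{-1}(\mathrm{Id}+\cN)(\cN\mathcal E\mathsf a+\mathcal Gf).
\]
Its outgoing values are
\[
\mathsf o=\Sigma(s)\mathsf a+O(\|f\|),\qquad \Sigma(s)=\operatorname{diag}(e^{-s/\lambda},e^{-s/\mu})+O(1/|s|).
\]
Choose $\Omega$ so large that $\theta(e^{\omega_1/\kappa}+C/\Omega)<1$. On the whole chain, the equation $\mathsf a=\mathcal S\mathsf o+U$ is then solved by a Neumann series that converges uniformly in $s$ and $N$.

(b) Let $\delta=\sqrt\kappa/8$. Choose a real $s_1\geq\Omega$ so large that the entries of $\Sigma(s_1)$ have modulus at most $\delta$ in every subsystem. For $f=0$,
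\[
u(1)=\Sigma_{11}u(0)+\Sigma_{12}v(1),\qquad v(0)=\Sigma_{21}u(0)+\Sigma_{22}v(1).
\]
It follows that $\Sigma_{22}\neq0$ and $\det T=\Sigma_{11}/\Sigma_{22}$.

Suppose that $|u(0)|\leq2|v(0)|$. Then $|v(1)|\geq|v(0)|/(2|\Sigma_{22}|)$ and $|u(1)|\leq|v(1)|/2$. By the junction relations, the vector $(u_*,v_*)^\top=JW(1)$ satisfies $|v_*|\geq|v(1)|/2$ and $|u_*|\leq|v_*|+|u(1)|\leq2|v_*|$. So $\tM(s_1)$ preserves the cone $\{|u|\leq2|v|\}$. On this cone it multiplies $|v|$ by at least $\sqrt\kappa/(4|\Sigma_{11}\Sigma_{22}|^{1/2})\geq2$. Apply the product to $e_2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

\begin{proof}
(a) Condition on all the amplitudes except $\xi=(\xi^+_{i,1},\xi^-_{i,1})$. The propagator over $(1/m,1)$ and its inverse are bounded, so it can be absorbed into $\ell$. It remains to study $\varphi(\xi)=\ell E(\xi)y$, where $|\ell|=|y|=1$ and $E(\xi)$ is the propagator over $(0,1/m)$. This function is entire on $\C^2$.

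It is not identically zero. To see this, take $\xi=t(\lambda_i\beta,-\mu_i/\beta)$ with $\beta>0$, and set
\[
P_\beta=\frac12\begin{pmatrix}1&\beta\\1/\beta&1\end{pmatrix}.
\]
This is a projection of rank one. The matrix of~\eqref{eq:ode} is $t\psi(mx)(2P_\beta-\mathrm{Id})+A(x)$, where $A$ is bounded and independent of $t$. The function $Y=e^{-t\int_0^x\psi(mx')dx'}W$ solves
\[
Y'=-2t\psi(mx)(\mathrm{Id}-P_\beta)Y+AY .
\]
By Gronwall's lemma in an eigenbasis of $P_\beta$, it stays bounded as $t\to+\infty$. By variation of constants and dominated convergence, $(\mathrm{Id}-P_\beta)Y(x)\to0$ for $x>0$. The other component then converges to the solution of a scalar linear equation. Thus the rescaled matrix $E(\xi)$ tends to a nonzero multiple of $P_\beta$. Finally, $2\ell P_\beta y=(\ell_1+\ell_2/\beta)(y_1+\beta y_2)$ vanishes for at most two values of $\beta$.

The parameters $(s,\lambda_i,\mu_i,\bar\sigma_i^\pm,\ell,y)$ range over a compact set, with the $L^1$ topology for $\bar\sigma_i^\pm$, and $\varphi$ depends continuously on them. Hence $|\varphi|\leq C$ on any fixed ball of $\C^2$, and $|\varphi(\xi_*)|\geq c$ at some $\xi_*\in[-R,R]^2$.

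We use Cartan's estimate~\cite[Chapter~I, Theorem~11]{Levin} in the following form. If $\phi$ is holomorphic and bounded by $C$ on $\{|t|\leq20R\}$, and $|\phi(0)|\geq c$, then $\{t\in[0,3R]:|\phi(t)|\leq\eps\}$ has length at most $C'\eps^\alpha$, where $C'$ and $\alpha>0$ depend only on $c,C,R$. Apply it on each real line through $\xi_*$ and integrate in polar coordinates.

(b) The matrix $\tM_i(1)$ is a uniformly Lipschitz function of $2m$ amplitudes. It suffices to show that it takes the value $G$ at some point of $[-R,R]^{2m}$.

At $s=1$, the substitution $W=\operatorname{diag}(e^{-x/\lambda_i},e^{x/\mu_i})Y$ removes the diagonal of~\eqref{eq:ode}. The condition $\tM_i(1)=G$ means that the propagator of $Y$ is a prescribed matrix $G'\in SL_2(\R)$, with $\|G'\|\leq\Gamma'$ for some $\Gamma'=\Gamma'(\kappa)$. On a subinterval where one of the two amplitudes is zero, the propagator of $Y$ is a shear
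\[
E^+(y)=\begin{pmatrix}1&y\\0&1\end{pmatrix}\qquad\text{or}\qquad E^-(y)=\begin{pmatrix}1&0\\y&1\end{pmatrix}.
\]
Here $y$ is the other amplitude times a factor whose modulus is bounded below in terms of $\kappa,m,\psi$.

The first row of $G'$ has length at least $1/\Gamma'$. So, for some $y_1\in\{0,1\}$, the matrix $G''=G'E^+(-y_1)$ has $|G''_{12}|\geq1/(3\Gamma')$. Direct multiplication gives
\[
G'=E^-\Big(\frac{G''_{22}-1}{G''_{12}}\Big)\,E^+(G''_{12})\,E^-\Big(\frac{G''_{11}-1}{G''_{12}}\Big)\,E^+(y_1).
\]
We realize these four shears on the first four subintervals and set the remaining amplitudes to zero. The amplitudes required are bounded by a number $R_0(\kappa,m,\psi)$, which is the constant of Assumption~\ref{as:strong}.
\end{proof}

\section{Proof of Lemma~\ref{lem:feedback}}\label{app:feedback}

Consider the rectangle and the M\"obius map
\[
Q=\{-\omega_1\leq\Re s\leq\Omega,\ |\Im s|\leq\Omega\},\qquad \zeta(s)=\frac{s+\omega_1}{s+\omega_1+2}.
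\]
We have $|\zeta|<1$ for $\Re s\geq-\omega_1$, so $r_0=\max_Q|\zeta|<1$. Set $\beta=(\Omega+\omega_1)/\log(1/r_0)$. Fix $r\in(r_0,1)$ such that $\beta\log(1/r)\leq(\omega_1-\omega)/2$, and let
\begin{equation}\label{eq:disc}
\DD=\{s\in\C:\ |\zeta(s)|<r\}.
\end{equation}
This is a bounded disc containing $Q$.

\begin{proof}
\emph{Step 1: a local solution on $\DD$.}
We construct holomorphic operators $X(s):H\to H$ and $Y(s):H\to\C^k$ on $\DD$, with norms at most $K=(e^L/\eps)^C$, such that $X(s)f$ solves $(P_s)$ with data $(f,Y(s)f)$.

Let $f$ be supported in subsystem $i$. Let $y=J_iW_i(1)$, where $W_i$ solves~\eqref{eq:ode} with $W_i(0)=0$. Fix an $\eps$-regular node $j$ with $|j-i|<L$. We look for jumps $y_l\in V_l$ such that
\begin{equation}\label{eq:cancel}
\Phi_{j,i}\,y+\sum_l\Phi_{j,l}\,y_l=0 .
\end{equation}
If $j$ is full, take $y_j=-\Phi_{j,i}y$ and no other jump.

If $j$ is single, its neighboring anchors $a<j<a'$ are at distance at most $L$. Put
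\[
d^-=\det(\Phi_{j,a}\bb_a,\bb_j)=\Delta_j^-,\qquad d^+=\det(\Phi_{j,a'}\bb_{a'},\bb_j)=-\Delta_j^+/\det\Phi_{a',j}.
\]
Then $e^{-CL}\eps\leq|d^-|+|d^+|\leq e^{CL}$ on $\DD$. Carleson's corona theorem~\cite[Chapter~VIII]{Garnett} states that if $\delta\leq|\phi_1|+|\phi_2|\leq1$ for two holomorphic functions on a disc, then $P_1\phi_1+P_2\phi_2=1$ has holomorphic solutions bounded by $C_0\delta^{-C_0}$, with $C_0$ absolute. We obtain $P^-d^-+P^+d^+=1$ with $|P^\pm|\leq(e^L/\eps)^C$. With $d=\det(\Phi_{j,i}y,\bb_j)$, set
\[
y_a=-dP^-\bb_a,\qquad y_{a'}=-dP^+\bb_{a'},\qquad y_j=-\Phi_{j,i}y-\Phi_{j,a}y_a-\Phi_{j,a'}y_{a'} .
\]
Then $\det(y_j,\bb_j)=0$, so $y_j\in V_j$, and~\eqref{eq:cancel} holds.

In both cases, integrate~\eqref{eq:ode} from left to right, starting from zero and inserting these jumps. By~\eqref{eq:cancel}, the solution returns to zero once the source and the jumps have been passed. It thus solves $(P_s)$, with inputs read from the jumps. It is linear in $f$, holomorphic in $s$, supported within distance $2L$ of $i$, and bounded by $(e^L/\eps)^C\|f\|$.

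For general $f$, add these solutions over $i$. At most $CL$ of them overlap at any place, which gives $X$ and $Y$. The components of $Y(s)f$ at node $l$ involve only the $f_i$ with $|i-l|\leq2L$.

\medskip\noindent\emph{Step 2: the input over one period.}
Let $\tau\geq1$ and $\nu=\lceil\beta\tau\rceil$. Expand
\[
(s+\omega_1+2)Y(s)=\sum_{n\geq0}\zeta(s)^nY_n,\qquad \|Y_n\|\leq CKr^{-n},
\]
where the bound is Cauchy's estimate. For $\|w_0\|=1$, define the input by its rational Laplace transform
\[
\hat U(s)=\frac1{s+\omega_1+2}\sum_{n<\nu}\zeta(s)^nY_nw_0 .
\]
The $Y_n$ inherit the locality of $Y$. Moreover,
\begin{equation}\label{eq:taylor}
|\hat U(s)|\leq\frac{CKr^{-\nu}}{|s+\omega_1+2|}\quad(\Re s\geq-\omega_1),\qquad
|\hat U(s)-Y(s)w_0|\leq CK(r_0/r)^\nu\quad(s\in Q).
\end{equation}
By Plancherel's theorem, $\|e^{\omega_1t}U\|_{L^2(0,\infty)}\leq CKr^{-\nu}$.

\medskip\noindent\emph{Step 3: the state at time $\tau$.}
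Let $V(s)=\cR(s)w_0+\cB(s)\hat U(s)$. It coincides with $\hat w$ on the line $\Re s=\Omega$. For $s$ in the half-strips $\{-\omega_1\leq\Re s\leq\Omega,\ |\Im s|\geq\Omega\}$, let $s'$ be the point of that line with the same imaginary part. The resolvent identity gives
\[
\|\cR(s)w_0\|=\|(\mathrm{Id}+(s'-s)\cR(s))\cR(s')w_0\|\leq C\|\cR(s')w_0\| .
\]
The function $\cR(s')w_0$ is the Laplace transform of the uncontrolled trajectory. By~\eqref{eq:energy}, it has $L^2$ norm at most $C$ along the line and tends to zero at infinity. So $V$ tends to zero uniformly in the half-strips, and we may move the two tails of the inversion integral to $\Re s=-\omega_1$.

What remains is the integral over the path $\gamma$ formed by the bottom, right and top sides of $Q$. On $\gamma$, uniqueness in Lemma~\ref{lem:high}(a) gives
\[
V=Xw_0+\cB\,(\hat U-Yw_0).
\]
Since $X$ is holomorphic near $Q$, its contribution can be moved to the left side of $Q$. Therefore
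\[
w(t)=\frac1{2\pi\mathrm i}\int_{\Re s=-\omega_1}e^{st}\widetilde V(s)\,ds+\frac1{2\pi\mathrm i}\int_\gamma e^{st}\cB(s)\big(\hat U(s)-Y(s)w_0\big)ds .
\]
Here $\widetilde V=Xw_0$ for $|\Im s|<\Omega$, $\widetilde V=V$ otherwise, and the first integral is understood in the sense of Plancherel.

The $L^2$ norm of $\widetilde V$ is at most $CKr^{-\nu}$. By~\eqref{eq:taylor} and the inequality $e^{\Omega\tau}r_0^\nu\leq e^{-\omega_1\tau}$, the second term is at most $CKr^{-\nu}e^{-\omega_1\tau}$ for $0\leq t\leq\tau$. Hence
\[
\|w\|_{L^2((\tau-1,\tau),H)}+\|U\|_{L^2(\tau-1,\tau)}\leq CKr^{-\nu}e^{-\omega_1\tau}.
\]
Apply~\eqref{eq:energy} from a time in $[\tau-1,\tau]$ at which $\|w\|$ is smallest. By the choice of $r$,
\[
\|w(\tau)\|\leq CKe^{-(\omega_1-\omega)\tau/2}e^{-\omega\tau}\leq\tfrac12e^{-\omega\tau}
\]
for $\tau=C'(1+\log K)$, with $C'$ a large constant.

\medskip\noindent\emph{Step 4: iteration.}
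The system is real, so for real $w_0$ we may replace $U$ by its real part. Apply this input on $[0,\tau)$, and restart from $w(\tau),w(2\tau),\dots$. By~\eqref{eq:energy}, the first period contributes at most $e^{C\tau}$ to the left side of~\eqref{eq:level}. The period starting at $n\tau$ contributes at most $4^{-n}e^{C\tau}$. Since $\tau\leq C(L+\log(1/\eps))$, the lemma follows.
\end{proof}

\section{Almost common zeros of independent holomorphic functions}\label{app:zeros}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
Write $f=\Delta_j^-$ and $g=\Delta_j^+$. These random functions are independent. Let $\DD_l$ be the disc $\DD$ with its radius increased by $l$.

Each of $f(s)$ and $g(s)$ has the form $\ell\,T_i(s)y$, where $i$ is the first subsystem involved, $y$ is a fixed unit vector, and $\ell$ is independent of subsystem $i$ with $|\ell|\geq e^{-CL}$. Let $\alpha$ be the exponent of Lemma~\ref{lem:random}(a) for the closure of $\DD_3$, and let $p=\lceil5/\alpha\rceil$. Set $\delta=e^{-C_1\eta}$. If the constant $C_1$ is large, then $\delta\leq1/16$ and, for all $s\in\DD_3$,
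\[
|f(s)|\leq1/\delta,\qquad \PP\big(|f(s)|\leq\delta^p\big)\leq e^{CL}\delta^{\alpha p}\leq\delta^4 .
\]
The same bounds hold for $g$.

Take a $\delta$-net of $\DD$ that contains its center and has at most $C\delta^{-2}$ points. With probability at least $1-C\delta^2$, we have $|f|>\delta^p$ on the net. Jensen's formula then shows that $f$ has at most $C\log(1/\delta)$ zeros in $\DD_1$. Conditionally on $f$, we have $|g|>\delta^p$ at all these zeros with probability at least $1-C\delta^4\log(1/\delta)$. For large $C_1$, both properties hold with probability at least $1-e^{-2\eta}$. Assume that they do, and fix $s\in\DD$.

\medskip\noindent\emph{Case 1: $f$ has a zero within $\delta^{p+2}$ of $s$.}
Cauchy's estimate gives $|g'|\leq1/\delta$ on $\DD_2$. Hence $|g(s)|\geq\delta^p-\delta^{p+1}\geq\delta^{p+1}$.

\medskip\noindent\emph{Case 2: $f$ has no such zero.}
The function $\phi(z)=\delta f(s+z)$ is bounded by $1$ on the unit disc, and $|\phi(z_*)|\geq\delta^{p+1}$ at some point with $|z_*|\leq\delta$. Let $B$ be the Blaschke product formed with the zeros of $\phi$ in $\{|z|\leq2\delta\}$, and let $n$ be their number. Then $|\phi|\leq|B|$. Each factor of $B$ has modulus at most $4\delta\leq\sqrt\delta$ at $z_*$. It follows that $n\leq2p+2$, and so $|B(0)|\geq\delta^{(p+2)(2p+2)}$.

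The function $-\log|\phi/B|$ is nonnegative and harmonic in $\{|z|<2\delta\}$. Harnack's inequality gives
\[
|\phi(0)/B(0)|\geq|\phi(z_*)/B(z_*)|^3\geq\delta^{3p+3}.
\]

\medskip
In both cases $|f(s)|+|g(s)|\geq\delta^{(p+1)(2p+7)}=e^{-C\eta}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} M.~Aizenman and S.~Warzel. \emph{Random Operators}. American Mathematical Society, 2015.

\bibitem{ABH} N.~Athmouni, N.~Brahmia, and A.~Hachani. The cost rate of nonlinear remote stabilization on the Aubry--Andr\'e lattice: a reflected off-spectral exponent and the sharp identity for almost every phase. arXiv:2606.28650, 2026.

\bibitem{Auriol} J.~Auriol. Output-feedback stabilization of an underactuated network of $N$ interconnected $n+m$ hyperbolic PDE systems. \emph{IEEE Trans. Automat. Control}, 2024.

\bibitem{BC} G.~Bastin and J.-M. Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.

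\bibitem{BAB1} A.~Braun, J.~Auriol, and L.~Brivadis. Stabilization of a chain of three hyperbolic PDEs using a time-delay representation. arXiv:2502.10002, 2025.

\bibitem{BAB2} A.~Braun, J.~Auriol, and L.~Brivadis. Stabilization of a chain of 3 hyperbolic PDEs with 2 inputs in arbitrary position. arXiv:2512.09799, 2025.

\bibitem{BAB3} A.~Braun, J.~Auriol, and L.~Brivadis. Stabilization of integral difference equations by solving a corona problem. arXiv:2603.18703, 2026.

\bibitem{BAB4} A.~Braun, J.~Auriol, and L.~Brivadis. Stabilization of 1D linear hyperbolic balance laws by integral difference control and application to networks stabilization. arXiv:2607.21060, 2026.

\bibitem{BB} A.~Braun and N.~Bekiaris-Liberis. Localized lane guidance for a bidirectional pedestrian cyclic corridor: equilibria and generic actuator placement. arXiv:2611.03013, 2026.

\bibitem{Chen} Y.-Z. Chen, L.~Wang, W.~Wang, and Y.-C. Lai. The paradox of controlling complex networks: control inputs versus energy requirement. arXiv:1509.03196, 2015.

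\bibitem{CVKB} J.-M. Coron, R.~Vazquez, M.~Krstic, and G.~Bastin. Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping. \emph{SIAM J. Control Optim.}, 51:2005--2035, 2013.

\bibitem{CS} W.~Craig and B.~Simon. Subharmonicity of the Lyaponov index. \emph{Duke Math. J.}, 50:551--560, 1983.

\bibitem{FL} J.~S. Freudenberg and D.~P. Looze. Right half plane poles and zeros and design tradeoffs in feedback systems. \emph{IEEE Trans. Automat. Control}, 30:555--565, 1985.

\bibitem{Garnett} J.~B. Garnett. \emph{Bounded Analytic Functions}. Springer, revised first edition, 2007.

\bibitem{Klickstein} I.~Klickstein, I.~Kafle, S.~Bartaula, and F.~Sorrentino. Energy scaling with control distance in complex networks. arXiv:1801.09642, 2018.

\bibitem{Levin} B.~Ya. Levin. \emph{Distribution of Zeros of Entire Functions}. American Mathematical Society, revised edition, 1980.

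\bibitem{OSW} B.~Oppeneiger, M.~Schaller, and K.~Worthmann. Spatial decay of perturbations in hyperbolic equations with optimal boundary control. Preprint, 2025.

\bibitem{PZB} F.~Pasqualetti, S.~Zampieri, and F.~Bullo. Controllability metrics, limitations and algorithms for complex networks. \emph{IEEE Trans. Control Netw. Syst.}, 1:40--52, 2014.

\bibitem{Redaud} J.~Redaud, J.~Auriol, and S.-I. Niculescu. Stabilizing output-feedback control law for hyperbolic systems using a Fredholm transformation. \emph{IEEE Trans. Automat. Control}, 67:6651--6666, 2022.

\end{thebibliography}

\end{document}
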